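\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{openquestion}{Open Question}[section]

\newcommand{\BAF}{\textsc{Block Avoid False}}
\newcommand{\LN}{\textsc{Labeled Nim}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\EXP}{\ensuremath{\mathsf{EXPTIME}}}
\newcommand{\NEXP}{\ensuremath{\mathsf{NEXPTIME}}}
\newcommand{\AEXP}{\ensuremath{\mathsf{AEXP}(\mathrm{poly})}}
\newcommand{\DTIME}{\mathsf{DTIME}}
\newcommand{\SE}[1]{\ensuremath{\Sigma^{\mathsf{EXP}}_{#1}}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\sig}{\operatorname{sig}}
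\newcommand{\poly}{\operatorname{poly}}
\newcommand{\topic}[1]{\medskip\noindent\textsc{#1}:}

\title{Short Quantum Games with Wide Moves:\\
Three Turns, Two Heaps, and the Exponential Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the quantum combinatorial games of Dorbec and Mhalla, a player may superpose any number of classical moves. Burke, Ferland, and Teng proved that games lasting polynomially many turns stay in \PSPACE{} when this number, the \emph{width}, is polynomially bounded. We determine what happens when the width is unbounded.
\begin{itemize}
\item \textbf{How soon does the complexity rise?} After three turns. The quantum lift of a three-turn impartial formula game is \EXP-hard from a classical start, in all five quantum flavors. In two-turn games, width above two never changes the outcome.
\item \textbf{How high does it rise?} For each fixed $h\ge3$, the worst case among $h$-turn games is complete for level $h-3$ of the exponential hierarchy in flavors $B$, $C'$, and $D$, and for level $h-2$ in flavors $A$ and $C$. With polynomially many turns it is complete for \AEXP, alternating exponential time with polynomially many alternations.
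\item \textbf{How simple can the classical game be?} Two-heap \textsc{Nim} suffices, if a move names the individual pebbles that it takes. In every flavor, its quantum lift is \AEXP-complete at positions specified by a classical start followed by a list of moves of width at most eight.
\end{itemize}
Thus the width restriction cannot be dropped from the \PSPACE{} barrier unless $\PSPACE=\AEXP$. Relaxing it to any nondecreasing, efficiently computable superpolynomial bound would put a superpolynomial deterministic time class inside \PSPACE.
\end{abstract}

\section{Introduction}

Superposed moves entered board games through Goff's \textsc{Quantum Tic-Tac-Toe}~\cite{Goff}. Dorbec and Mhalla~\cite{DM} turned the idea into an operation on arbitrary combinatorial games. A player announces a set of classical moves, the position becomes a set of classical positions, and a member of that set disappears when a later move is inconsistent with it. They proposed five versions of this operation, now called \emph{flavors}.

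Burke, Ferland, and Teng~\cite{BFT,BFTfun} began the complexity theory of these games. They showed that \textsc{Undirected Geography} becomes \PSPACE-complete and \textsc{Nim} becomes $\Sigma_2^p$-hard at superposed positions. They also asked whether quantum moves can carry a game beyond \PSPACE, and proved a barrier~\cite[Theorem 7.1]{BFT}: if a game lasts polynomially many turns, and each quantum move superposes polynomially many classical moves, then its quantum lift is in \PSPACE{} in every flavor. This led them to look for harder examples among games of exponential length. They listed the power of large superposition width as a subject for further study.

\subsection{The Width of a Quantum Move}

The bound on width is not part of the definition in~\cite{DM}. It costs nothing in games such as \textsc{Geography} and \textsc{Hex}, which have only polynomially many moves. It is a real restriction as soon as a move is a subset of the board, or an assignment to several variables.

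\topic{An Example of Wide Play}
Consider a round table with $N\ge2$ seats, numbered modulo $N$. The first player names a seat $x$. The second player names a seat $y$, which must be $x$ or $x+1$. The first player then gets one last move if $y=x$. Classically, the second player names $x+1$ and wins.

In the least restrictive flavor, the first player may name a set $S$ of seats. The second player can then name any $y\in S\cup(S+1)$, and the last move is available exactly when $y\in S$. So $S$ wins if and only if $S+1\subseteq S$, that is, $S$ is the whole table. The game has an $O(\log N)$-bit description and lasts three turns, and its only winning move has width $N$.

\subsection{Highlights and Organization of the Paper}

A wide move can therefore serve as an exponentially long certificate, which the opponent checks in a few turns. We determine how much can be certified in this way.

\topic{An Exact Classification by Height}
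The \emph{height} of a game is the largest number of turns that it can last. Table~\ref{tab:main} gives the complexity of quantum games of unbounded width at every constant height $h\ge3$, in every flavor. The lower bounds, in Sections~\ref{sec:three} and~\ref{sec:hierarchy}, hold for one impartial ruleset from a classical start. The upper bounds, in Section~\ref{sec:upper}, hold for all rulesets. The flavors fall into two groups, one level apart. The harder group consists of the two flavors in which a player can be stuck although some classical move is feasible.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
Height & Flavors $B$, $C'$, $D$ & Flavors $A$, $C$\\ \hline
at most $2$ & same as width $2$ & same as width $2$\\
$3$ & \EXP-complete & \NEXP-complete\\
fixed $h\ge4$ & \SE{h-3}-complete & \SE{h-2}-complete\\
polynomial & \AEXP-complete & \AEXP-complete
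\end{tabular}
\caption{Worst-case complexity at unbounded width. At polynomial width, all of these games are in \PSPACE~\cite{BFT}.}
\label{tab:main}
\end{table}

The hardness need not come from the classical game. Corollary~\ref{cor:trivial} gives a polynomial-time solvable ruleset that attains the last row from a classical start. Corollary~\ref{cor:width} treats the widths between polynomial and exponential.

\topic{The Full Leap in Two Heaps}
Let \LN{} be \textsc{Nim} in which a move says \emph{which} pebbles it takes, rather than how many. Classically this changes nothing. In Section~\ref{sec:nim} we prove that, with two heaps, its quantum lift of unbounded width is \AEXP-complete in every flavor. We use the measure that~\cite{BFT} calls \emph{poly-moves after a classical start}: the input lists the moves played so far. By contrast, \textsc{Quantum Nim} with unary heaps and the usual move names is in \PSPACE~\cite[Section 8.1]{BFT}. The main difficulty is that \textsc{Nim} imposes no order on its moves. We enforce one by traps that withstand superpositions of any width.

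\topic{Related Work}
We know of no earlier lower bound beyond \PSPACE{} for polynomially-short games in this framework. \textsc{Transverse Wave}~\cite{TW}, in which classical moves are played on a superposition of Boolean \textsc{Nim} positions, is \PSPACE-complete. Scholten, Westerbaan, and Samardjiska~\cite{SWS} study a different quantization, whose positions are quantum states.

The closest analogues of our results come from team logics, where a formula is evaluated on a set of assignments. Satisfiability is \EXP-complete for propositional inclusion logic~\cite{HKMV} and \AEXP-complete for propositional team logic~\cite{HKVV}. Related fragments capture the levels of the exponential hierarchy~\cite{HKLV}. We borrow from this literature the use of a set of assignments as a second-order object, and the link between closure under unions and greatest fixed points~\cite{GH}. Our clause test is a variant of the clause-and-literal selection used for formula games in~\cite{Schaefer,BFT}. Our traps adapt the folklore strategy for Bachet's subtraction game, in which each reply completes the opponent's move to a fixed total.

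\section{Short Games and Their Quantum Lift}

\subsection{Superpositions and Flavors}

We use the model of~\cite{BFT}. In an instance of size $n$, positions and moves are strings of length $\poly(n)$. Whether a move is feasible, and the position to which it leads, can be computed in polynomial time. The players alternate, and a player who cannot move loses. A ruleset is \emph{polynomially short} if its height is $\poly(n)$. Our lower bounds use impartial games. Our upper bounds also cover partizan games, where ``feasible'' always refers to the player whose turn it is.

\begin{definition}[Quantum Lift]
A \emph{superposition} $\BB$ is a nonempty set of classical positions, called its \emph{realizations}. Let $M(\BB)$ be the set of classical moves that are feasible in at least one realization. A move at width $w\in\{2,3,\dots,\infty\}$ is a nonempty set $S\subseteq M(\BB)$ with $|S|\le w$. We call its elements \emph{branches}. It leads to the superposition $\BB S$ of all positions obtained by applying a branch to a realization in which that branch is feasible.

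A \emph{quantum move}, with $|S|\ge2$, is legal in every flavor. A \emph{classical move} $\{\sigma\}$ is legal:
\begin{itemize}
\item in flavor $A$, never;
\item in flavor $B$, when $M(\BB)=\{\sigma\}$;
\item in flavor $C$, when $\sigma$ is feasible in every realization;
\item in flavor $C'$, when $\sigma$ is feasible in every realization that is not terminal;
\item in flavor $D$, always.
\end{itemize}
Here a realization is \emph{terminal} if it has no feasible move.
\end{definition}

The decision problem is whether the player to move has a winning strategy. A \emph{classical start} has one realization. More generally, the input may list some initial realizations and a legal sequence of moves already played from them.

\begin{lemma}[Flavor Transfer]\label{lem:transfer}
A player who can win in flavor $D$ at width $w$ without making classical moves wins in every flavor at width $w$.
\end{lemma}
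\begin{proof}
The player's own moves are legal in every flavor. Any legal move of the opponent is also legal in flavor $D$, with the same result.
\end{proof}

For $k\ge1$, the class \SE{k} consists of the languages decided by alternating Turing machines~\cite{CKS} in time $2^{\poly(n)}$ with at most $k$ quantifier blocks, the first existential. Thus $\SE1=\NEXP$. We put $\SE0=\EXP$. Allowing $\poly(n)$ blocks gives \AEXP. All reductions are polynomial-time many-one reductions.

\subsection{A Formula Game}\label{sec:baf}

\begin{definition}[\BAF]
An instance is a CNF formula whose variables are partitioned into $h$ ordered blocks. On turn $t$, the player to move assigns all variables of block $t$. The move is named by this assignment. It is feasible unless it leaves some clause with every literal assigned false.
\end{definition}

This game is impartial and has height at most $h$. With one variable per block it is Burke's \textsc{Either-Local-Same}~\cite{Burke} on CNF formulas.

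We describe instances by giving the fields of each move and the condition $\varphi_t$ under which move $t$ is feasible. Three observations turn such a description into a formula.
\begin{enumerate}
\item Any CNF $\varphi_t$ over blocks $1,\dots,t$ can be imposed at exactly turn $t$. Add to block $t$ a variable $y_t$ with the unit clause $(y_t)$, and add $\neg y_t$ to each clause of $\varphi_t$.
\item A move may carry any data computable in polynomial time \emph{from that move alone}. Add the gate values of a circuit to its block, with clauses that force them to be correct. This only renames the feasible moves.
\item Equality of two fields has a polynomial-size CNF. Such CNFs are closed under polynomially long conjunctions and under disjunctions of a constant number of terms.
\end{enumerate}
We never use auxiliary variables whose values are computed from earlier moves. They would become part of the name of a move and could change the quantum game.

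Call a variable \emph{idle} if it occurs in no clause.

\begin{lemma}[Idle Variables]\label{lem:idle}
Adding idle variables to blocks does not change the winner in flavor $D$ at any width. If every block has an idle variable, then that winner can win without classical moves, and hence wins in every flavor.
\end{lemma}
\begin{proof}
Erasing idle variables maps moves to moves, commutes with playing them, and does not increase width. Conversely, every move of the erased game can be extended to a move of the same width. So in flavor $D$ a superposition has the same outcome as its erasure. A winning classical move $\{\sigma\}$ can thus be replaced by $\{\sigma,\sigma'\}$, where $\sigma'$ differs from $\sigma$ in one idle variable. Lemma~\ref{lem:transfer} gives the last claim.
\end{proof}

\section{Exponential Time in Three Turns}\label{sec:three}

At the round table, the first player must name a set closed under $x\mapsto x+1$. We now replace this closure rule by the gates of a circuit.

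\begin{theorem}[Three-Turn Hardness]\label{thm:three}
In every flavor, \textsc{Quantum} \BAF{} with three blocks and unbounded width is \EXP-hard from a classical start.
\end{theorem}
\begin{proof}
Let $L\in\DTIME(T)$, where $n\le T(n)\le2^{\poly(n)}$ and $T(n)$ is computable in time $\poly(n)$. Let $u$ be an input of length $n$. The standard tableau construction~\cite[Chapters 8 and 20]{Pap} gives a monotone circuit with $O(T(n)^4)$ gates whose output gate $o$ is true if and only if $u\in L$. Each gate is a constant, or an AND or OR of two earlier gates. Its type and inputs are computable in time $\poly(n)$. Pad with constants so that the gates are indexed by $\{0,1\}^m$, where $2^m=O(T(n)^4)$.

A \emph{rule} has the form $g\to g'\vee g''$, where $g$ is a gate and each of $g',g''$ is a gate or the extra symbol $\bot$. We use these rules:
\begin{itemize}
\item $g\to g'\vee g''$, if $g$ is the OR of $g'$ and $g''$;
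\item $g\to g'\vee g'$ and $g\to g''\vee g''$, if $g$ is the AND of $g'$ and $g''$;
\item $g\to\bot\vee\bot$, if $g$ is the constant false;
\item $g\to o\vee o$, for every gate $g$.
\end{itemize}
A set $S$ of gates \emph{violates} a rule if $g\in S$ and $g',g''\notin S$. It is \emph{closed} if it violates no rule. By induction along the circuit, a closed set contains only true gates. If it is nonempty, it contains $o$. Conversely, if $o$ is true, the set of all true gates is closed. So a nonempty closed set exists if and only if $u\in L$.

The game is as follows.
\begin{enumerate}
\item The first player names a gate $x$.
\item The second player names a rule $g\to g'\vee g''$. This is feasible if and only if $x\in\{g,g',g''\}$.
\item The first player has a single move, feasible if and only if $x\in\{g',g''\}$.
\end{enumerate}
A rule is computable from $g$ and a two-bit index. So by Section~\ref{sec:baf} this is a polynomial-size instance of \BAF.

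Consider flavor $D$, and suppose that the first player opens with $S$. If $S$ violates a rule, the second player names that rule. It is feasible, only the realization with $x=g$ survives, and the first player is stuck. If $S$ is closed, then every feasible rule has $g'\in S$ or $g''\in S$. Whatever the second player does, the third move is then feasible. Hence the first player wins if and only if $u\in L$. This holds at every width $w\ge2^m$. Adding an idle variable to each block extends it to all flavors, by Lemma~\ref{lem:idle}.
\end{proof}

The same reduction shows that the difficulty begins just above polynomial width.

\begin{corollary}[Superpolynomial Width]\label{cor:width}
Let $w(n)\ge2$ be nondecreasing and computable in time $\poly(n)$, with $w(n)=n^{\omega(1)}$. Put $T(n)=\lfloor\min(w(n),2^n)^{1/5}\rfloor$. In every flavor, three-block \textsc{Quantum} \BAF, played at width $w(n)$ on instances of size $n$, is hard for $\DTIME(T)$. It is therefore not in $\mathsf P$, and it is in \PSPACE{} only if $\DTIME(T)\subseteq\PSPACE$.
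\end{corollary}
\begin{proof}
Pad the instance above to size at least $n$. For all but finitely many $n$ we have $T(n)\ge n$ and $2^m=O(T(n)^4)\le w(n)$, so the reduction applies. The function $T$ is superpolynomial and computable in polynomial time, so the time hierarchy theorem gives $\DTIME(T)\not\subseteq\mathsf P$.
\end{proof}

\section{Climbing the Exponential Hierarchy}\label{sec:hierarchy}

Each further turn lets a player quantify over one more exponentially long string.

\begin{theorem}[Classification by Height]\label{thm:height}
Consider \textsc{Quantum} \BAF{} with unbounded width and a classical start.
\begin{enumerate}
\item With a fixed number $h\ge3$ of blocks, it is \SE{h-3}-complete in flavors $B$, $C'$, and $D$.
\item With a fixed number $h\ge3$ of blocks, it is \SE{h-2}-complete in flavors $A$ and $C$.
\item With no bound on the number of blocks, it is \AEXP-complete in every flavor.
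\end{enumerate}
\end{theorem}

Membership is proved in Theorem~\ref{thm:upper}, and hardness for $h=3$ in the first part is Theorem~\ref{thm:three}. This section proves the remaining lower bounds.

\subsection{Wide Moves as Assignments}

We use formulas of the form
\begin{equation}\label{eq:phi}
\Phi=\bigwedge_{c\in\{0,1\}^m}\bigl(p_{c,1}\wedge p_{c,2}\ \to\ q_{c,1}\vee q_{c,2}\bigr).
\end{equation}
Each \emph{premise} $p_{c,j}$ and each \emph{conclusion} $q_{c,j}$ is an \emph{atom}. An atom is a constant $0$ or $1$, or a variable $X_i(a)$ with $1\le i\le k$ and \emph{address} $a\in\{0,1\}^m\setminus\{0^m\}$. The formula is given by a circuit that maps $c$ to its four atoms.

In the \emph{assignment game} on $\Phi$, the players alternately assign all of $X_1$, then all of $X_2$, and so on. We call the player who assigns $X_k$ \emph{Prover}, and the other player \emph{Tester}. Prover wins if and only if $\Phi$ is true. The following normal form is standard.

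\begin{lemma}[Normal Form]\label{lem:normal}
Let $L\in\SE{k}$ with $k\ge1$. From an input $u$ one can compute in polynomial time a formula~\eqref{eq:phi} such that $u\in L$ if and only if the first player wins its assignment game. The same holds for $L\in\AEXP$, with $k$ odd and polynomial in $|u|$.
\end{lemma}
\begin{proof}
Write the choices of the alternating machine in its $i$th block as a string $Y_i$ of exponential length. Then $u\in L$ if and only if $\exists Y_1\forall Y_2\cdots R(u,Y_1,\dots,Y_k)$, where $R$ is decidable in time $2^{\poly(|u|)}$. For \AEXP{} we may add a vacuous block to make $k$ odd.

Take the tableau circuit for $R$ if $k$ is odd, and for $\neg R$ if $k$ is even, over binary AND, binary OR, and NOT. Let $X_i=Y_i$ for $i<k$, and let $X_k$ consist of $Y_k$ and the gate values. Let $\Phi$ say that the gate values are correct and the output is true. The usual gate clauses have at most two negative and at most two positive literals, and each is computable in polynomial time from its index. Padding with constants and trivial clauses gives the form~\eqref{eq:phi}.
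\end{proof}

Both games below begin with $k$ \emph{assignment turns}. On turn $i$, a classical move names an arbitrary address $a_i\in\{0,1\}^m$. After moves $S_1,\dots,S_k$, the superposition is the product $S_1\times\dots\times S_k$. It represents the assignment in which $X_i(a)$ is true if and only if some branch of $S_i$ names $a$. Every assignment to $X_i$ can be represented, since the spare address $0^m$ can keep $S_i$ nonempty.

A realization \emph{shows} the variable $X_i(a)$ if $a_i=a$. Every realization shows the constant $1$, and none shows $0$. Thus
\begin{equation}\label{eq:shows}
\text{an atom is true if and only if some realization shows it.}
\end{equation}
Store an atom as a pair $(i,a)$, using $i=0$ and $i=k+1$ for the constants $0$ and $1$. The condition that it is shown is
\[
(i\ne0)\wedge\bigwedge_{j=1}^k(i\ne j\ \vee\ a=a_j),
\]
which has a polynomial-size CNF. By Section~\ref{sec:baf}, both games below are therefore polynomial-size instances of \BAF.

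\subsection{A Three-Turn Test for Every Flavor}

The game $Z(\Phi)$ follows the assignment turns with three more.
\begin{itemize}
\item \textbf{Turn $k+1$.} Tester names any clause $c$.
\item \textbf{Turn $k+2$.} Prover names a clause and one of its four slots. The clause must be the one named on turn $k+1$. If the slot is a conclusion, the realization must also show its atom.
\item \textbf{Turn $k+3$.} Tester has a single move. It is feasible if and only if the chosen slot is a premise and the realization shows its atom.
\end{itemize}
Every block also gets an idle variable.

\begin{lemma}[Three-Turn Test]\label{lem:test3}
In every flavor, at unbounded width, $Z(\Phi)$ has the same winner as the assignment game on $\Phi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:idle} we may work in flavor $D$ and ignore idle variables. It suffices to show that, after the assignment turns, Prover wins if and only if $\Phi$ is true.

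Suppose that $\Phi$ is true. Whichever set of clauses Tester plays, Prover takes one clause $c$ from it and classically names a true conclusion or a false premise of $c$. The move is feasible by~\eqref{eq:shows}. In neither case does Tester have a last move.

Suppose that $\Phi$ is false. Tester classically names a false clause. Its conclusions are not shown, so Prover can name only its premises. Each premise is shown in some realization, so Tester has the last move.
\end{proof}

Since $Z(\Phi)$ has $k+3$ blocks, Lemmas~\ref{lem:normal} and~\ref{lem:test3} complete the lower bounds in parts 1 and 3 of Theorem~\ref{thm:height}. A small change makes these games trivial at small widths.

\begin{corollary}[A Leap from a Trivial Game]\label{cor:trivial}
There is a polynomially-short impartial ruleset, classically solvable in polynomial time, with the following properties in every flavor. The second player wins every instance of size $n\ge1$ at every width below $2^n$. At unbounded width, deciding the winner from the classical start is \AEXP-complete.
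\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:normal} to an \AEXP-complete language and an input $u$ of length $n$. Add $2^n$ new variables to $X_k$, with clauses requiring each of them to be true. This preserves the winner of the assignment game. Let the instance named $u$ be $Z(\Phi)$ for the resulting formula $\Phi$. Completeness follows from Lemma~\ref{lem:test3} and Theorem~\ref{thm:upper}.

In classical play, or at width below $2^n$, one of the new clauses is necessarily false. So Tester wins, and Tester is the second player because $k$ is odd. This also decides every classical position before turn $k+1$. After that turn, only a constant number of continuations remain, and they can be listed in polynomial time.
\end{proof}

\subsection{A Two-Turn Test for Flavors $A$ and $C$}

In flavors $A$ and $C$, a player with exactly one feasible move can be stuck. We use this to save a turn. Tester will exhibit both premises of a clause in one quantum move, whose two branches leave Prover at most one reply.

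In the game $Z'(\Phi)$, each assignment move carries two arbitrary bits besides its address. Write $e$ and $f$ for the bits of turn $k$. A \emph{tag} is a tuple $\tau=(c,e',f_1,f_2)$ consisting of a clause index and three bits.
\begin{itemize}
\item \textbf{Turn $k+1$.} Tester names a \emph{challenge} $(\tau,j)$ with $j\in\{1,2\}$. It is feasible if and only if $f=f_j$ and the realization shows at least one of $p_{c,j},q_{c,1},q_{c,2}$.
\item \textbf{Turn $k+2$.} Prover names $(\tau,\mathrm{match})$ or $(\tau,\mathrm{witness})$, where $\tau$ must be the tag named on turn $k+1$. The first reply also requires $e=e'$. The second requires that the realization show $q_{c,1}$ or $q_{c,2}$.
\end{itemize}
The last two blocks have no idle variables.

\begin{lemma}[Two-Turn Test]\label{lem:test2}
In flavors $A$ and $C$, at unbounded width, $Z'(\Phi)$ has the same winner as the assignment game on $\Phi$.
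\end{lemma}
\begin{proof}
The winner of the assignment game follows a winning strategy, playing each chosen address with all four values of the extra bits. These are quantum moves, so they are legal.

Suppose that this player is Prover. Then $\Phi$ is true, and the bits $e,f$ vary independently of the addresses. No challenge is feasible in all realizations, because both values of $f$ occur. So Tester either is stuck or plays at least two feasible challenges. For each of them, a realization with $e=e'$ survives, which makes $(\tau,\mathrm{match})$ feasible. If two different tags were played, Prover has two feasible replies.

Otherwise Tester played $(\tau,1)$ and $(\tau,2)$ for a single tag. If both conclusions of its clause were false, the feasibility of these challenges would make both premises true, contradicting $\Phi$. So some realization with $f=f_1$ shows a conclusion. It survives, and $(\tau,\mathrm{witness})$ is feasible as well. In either case, Prover ends the game with a quantum move.

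Suppose instead that the winner is Tester. Then some clause $c$ is false. Choose realizations $b_1$ and $b_2$ that show $p_{c,1}$ and $p_{c,2}$, respectively. Let $f_j$ be the $f$-bit of $b_j$, and let $e'$ be the complement of the $e$-bit of $b_1$. Tester plays both challenges with tag $\tau=(c,e',f_1,f_2)$. No realization shows a conclusion of $c$, so only $(\tau,\mathrm{match})$ can be feasible. That reply is infeasible in the realization obtained from $b_1$ by $(\tau,1)$. Hence Prover has no legal move in flavor $A$ or flavor $C$.
\end{proof}

Since $Z'(\Phi)$ has $k+2$ blocks, this proves the lower bound in part 2 of Theorem~\ref{thm:height}.

\section{Quantum Leap in Two Heaps}\label{sec:nim}

The rules of \BAF{} contain a formula. We now reach the same complexity in a game whose classical outcome is found by comparing two numbers.

\begin{definition}[Two-Heap \LN]
An instance is an explicitly listed set of distinct pebbles, partitioned into heaps $H_0$ and $H_1$. A position is the set $A$ of remaining pebbles. A move is a nonempty subset $F$ of one heap. It is feasible if $F\subseteq A$, and it leads to $A\setminus F$.
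\end{definition}

The height is at most the number of pebbles. Classically, the player to move loses exactly when the two heaps have equal size~\cite{Bouton}.

\begin{theorem}[Two Heaps Suffice]\label{thm:nim}
Consider two-heap \textsc{Quantum} \LN{} at a position given by a classical start and a listed legal sequence of moves, each of width at most eight. In every flavor, deciding the winner is \AEXP-complete if play continues at unbounded width. It is \PSPACE-complete if play continues at any fixed finite width $w\ge8$.
\end{theorem}

The proof has two steps. We first simulate an arbitrary instance of \BAF{} by a superposition of exponentially many \textsc{Nim} positions. We then prepare this superposition by polynomially many narrow moves.

\subsection{Codes, Signatures, and Traps}

Let $Z$ be an instance of \BAF{} with $h$ blocks. By Lemma~\ref{lem:idle} we may assume that each block has exactly $m\ge2$ variables, at least one of them idle. Let $L_t$ be the set of feasible sequences of $t$ classical moves. Thus $L_0=\{\varepsilon\}$ and $L_{h+1}=\emptyset$. A superposition of $Z$ before turn $t$ is a nonempty set $U\subseteq L_{t-1}$.

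We write $H_t$ for $H_{t\bmod2}$, and put
\[
s_t=(h+2-t)m\qquad(1\le t\le h+2).
\]
For each \emph{level} $t=1,\dots,h+1$, create
\begin{itemize}
\item $m$ pairs of \emph{code pebbles} in $H_t$;
\item $m$ pairs of \emph{signature pebbles} in $H_t$;
\item $s_t+1$ \emph{fillers} in each of the two heaps.
\end{itemize}
A string $x\in\{0,1\}^m$ selects one pebble from each pair. This defines two $m$-element subsets of $H_t$, the \emph{code} $\code_t(x)$ and the \emph{signature} $\sig_t(x)$. Let $V_t$ be the set of pebbles of level at least $t$.

The move $x$ on turn $t$ will be simulated by taking $\code_t(x)$. Other moves are answered inside the following family of realizations.

\begin{definition}[Trap]
For $x\in\{0,1\}^m$, the \emph{trap} $T_t(x)$ consists of the sets $A\subseteq V_t$ satisfying these conditions:
\begin{enumerate}
\item[(T1)] $|A|\le s_t+1$, and $A$ has at most $s_t$ pebbles in each heap.
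\item[(T2)] $A$ contains no set $\code_t(y)$.
\item[(T3)] If $A$ contains a level-$t$ filler from $H_t$, then it contains no set $\sig_t(y)$ with $y\ne x$.
\end{enumerate}
\end{definition}

By (T2), taking a code destroys the trap. If a player leaves it alive, the opponent will bring the number of pebbles taken up to $s_t+1$ and end the game. Condition (T3) will let the opponent single out a branch that took a code together with extra pebbles.

For $u\in L_{t-1}$, let $\ell(u)$ be its last move, with $\ell(\varepsilon)=0^m$. By downward induction on $t$, define
\[
\Gamma(u)=T_t(\ell(u))\ \cup\ \bigl\{K\cup A:\ uy\in L_t,\ K\subseteq\code_t(y),\ A\in\Gamma(uy)\bigr\}.
\]
For $t=h+1$, only the trap is present. Put $\Gamma(U)=\bigcup_{u\in U}\Gamma(u)$.

\begin{lemma}[Structure of the Encoding]\label{lem:structure}
Let $u\in L_{t-1}$.
\begin{enumerate}
\item[(a)] $\Gamma(u)$ is closed under taking subsets. Its members are subsets of $V_t$ with at most $s_t$ pebbles in each heap.
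\item[(b)] A member of $\Gamma(u)$ lies in $T_t(\ell(u))$ if it contains a level-$t$ filler, or if it has more than $s_{t+1}$ pebbles in $H_{t+1}$.
\item[(c)] A member of $\Gamma(u)$ lies in $T_t(\ell(u))$ if it is a subset of one heap and contains no level-$t$ code.
\item[(d)] If $A$ is disjoint from $\code_t(y)$, then $\code_t(y)\cup A\in\Gamma(u)$ if and only if $uy\in L_t$ and $A\in\Gamma(uy)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by downward induction, since $s_t=m+s_{t+1}$. A member outside the trap consists of level-$t$ code pebbles, which lie in $H_t$, and a member of some $\Gamma(uy)$. This gives (b). For (c), such a member satisfies (T3) because it has no level-$t$ filler. It satisfies (T1) by (a) and (T2) by assumption. For (d), a set containing $\code_t(y)$ is not in the trap, and the only code containing $\code_t(y)$ is that code itself.
\end{proof}

\subsection{Enforcing the Order of Play}

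Call a move $Y$ of $Z$ \emph{available} at $U$ if it is legal in flavor $D$ at unbounded width. By Lemma~\ref{lem:structure}(d), $\code_t(y)$ is feasible at $\Gamma(U)$ exactly when $y$ is feasible at $U$. Moreover, for each available $Y$,
\begin{equation}\label{eq:honest}
\Gamma(U)\,\{\code_t(y):y\in Y\}=\Gamma(UY).
\end{equation}
We now show that no other move helps.

\begin{lemma}[No Useful Deviations]\label{lem:deviate}
Let $U\subseteq L_{t-1}$ be nonempty, let $S$ be any move at $\Gamma(U)$, and let $\Delta=\Gamma(U)S$. Then at least one of the following holds.
\begin{enumerate}
\item $\Delta=\Gamma(UY)$ for an available move $Y$ with $|Y|\le|S|$.
\item The opponent has a move of width two from $\Delta$ to $\{\emptyset\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A set $A$ belongs to $\Delta$ if and only if $A\cup F\in\Gamma(U)$ for some branch $F\in S$ disjoint from $A$. Call $R$ a \emph{finisher} if it is a nonempty subset of one heap and a maximal member of $\Delta$ under inclusion. Two distinct finishers form a move to $\{\emptyset\}$.

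\medskip\noindent\textbf{Case 1: some branch contains no level-$t$ code.}
Let $F$ be a smallest such branch. By parts (a) and (c) of Lemma~\ref{lem:structure}, we have $1\le|F|\le s_t$ and $F\in T_t(\ell(u))$ for some $u\in U$. Let $R$ consist of any $s_t+1-|F|$ level-$t$ fillers from the heap that does not contain $F$. There are at least two choices for $R$.

The set $F\cup R$ satisfies (T1). Conditions (T2) and (T3) concern only its part in $H_t$, which is $F$ or $R$, so they hold too. Thus $R\in\Delta$. Suppose that $A\supseteq R$ arises in $\Delta$ from a branch $F'$. Then $A\cup F'$ contains a level-$t$ filler, so it lies in a level-$t$ trap. By (T2), $F'$ contains no level-$t$ code, and so $|F'|\ge|F|$. By (T1), $|A|\le s_t+1-|F|=|R|$. Hence $R$ is a finisher.

\medskip
Case 1 always applies when $t=h+1$. From now on assume that it does not apply. By Lemma~\ref{lem:structure}(d), each branch is uniquely of the form
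\[
\code_t(y)\cup G,\qquad G\subseteq H_t\cap V_{t+1},
\]
where $uy\in L_t$ and $G\in\Gamma(uy)$ for some $u\in U$. In particular, $|G|\le s_{t+1}$. The branch contributes to $\Delta$ the sets $A$ disjoint from $G$ for which $A\cup G\in\Gamma(U\{y\})$. Put
\[
Y=\{y:\code_t(y)\in S\}.
\]
Call a branch \emph{heavy} if $|G|>s_{t+2}$. Since $H_t=H_{t+2}$, Lemma~\ref{lem:structure}(b) at level $t+1$ shows that each set $A$ contributed by a heavy branch satisfies
\begin{equation}\label{eq:heavy}
A\cup G\in T_{t+1}(y)\qquad\text{and}\qquad|A|\le s_{t+1}+1-|G|\le m.
\end{equation}

\noindent\textbf{Case 2: some $y\notin Y$ occurs in a branch that is not heavy.}
Among the branches with this $y$, choose one with $G$ smallest. Then $1\le|G|\le s_{t+2}$. Let $R$ consist of $\sig_{t+1}(y)$ and any $s_{t+2}+1-|G|$ level-$(t+1)$ fillers from $H_{t+1}$. There are at least two choices. Each contains a filler, lies in $H_{t+1}$, and has size $s_{t+1}+1-|G|$.

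The set $G\cup R$ satisfies (T1) at level $t+1$. Its part in $H_{t+1}$ is $R$, which contains no code and no signature other than $\sig_{t+1}(y)$. So $G\cup R\in T_{t+1}(y)$, and $R\in\Delta$. Suppose that $A\supseteq R$ is contributed by a branch $\code_t(y')\cup G'$. By Lemma~\ref{lem:structure}(b), $A\cup G'\in T_{t+1}(y')$. Condition (T3) forces $y'=y$, and so $|G'|\ge|G|$. Condition (T1) now gives $|A|\le|R|$. Hence $R$ is a finisher.

\medskip\noindent\textbf{Case 3: every branch is heavy.}
Choose a branch $\code_t(y)\cup G$ with $G$ smallest. Let $R$ consist of any $s_{t+1}+1-|G|$ level-$(t+1)$ fillers from $H_{t+1}$. Since $1\le|R|\le m\le s_{t+1}$, there are at least two choices. We have $G\cup R\in T_{t+1}(y)$, so $R\in\Delta$. By~\eqref{eq:heavy}, no member of $\Delta$ is larger. Hence $R$ is a finisher.

\medskip\noindent\textbf{Case 4: none of the above.}
Then $Y\ne\emptyset$, and every branch is heavy or has $y\in Y$. The move $Y$ is available, $|Y|\le|S|$, and $\Gamma(UY)\subseteq\Delta$ by~\eqref{eq:honest}. A branch with $y\in Y$ contributes only subsets of members of $\Gamma(UY)$, which are themselves members.

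Let $A$ be contributed by a heavy branch. By~\eqref{eq:heavy}, it satisfies (T1) and (T2) at level $t+1$, and $|A|\le m$. Violating (T3) takes at least $m+1$ pebbles. So $A$ lies in \emph{every} level-$(t+1)$ trap, and hence in $\Gamma(UY)$. We conclude that $\Delta=\Gamma(UY)$.
\end{proof}

\begin{lemma}[Simulation]\label{lem:simulate}
For every $w\in\{2,3,\dots,\infty\}$, the winner of $Z$ in flavor $D$ at width $w$ wins $\Gamma(\varepsilon)$ in every flavor at width $w$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:idle}, the winner of $Z$ has a winning strategy with no classical moves. This player follows it in \textsc{Nim} using~\eqref{eq:honest}. By Lemma~\ref{lem:deviate}, each move of the opponent either has the effect of a move of $Z$ of width at most $w$, or loses at once to a reply of width two. So the player wins in flavor $D$ without classical moves. Apply Lemma~\ref{lem:transfer}.
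\end{proof}

\subsection{Reaching the Superposition from a Classical Start}

\begin{lemma}[Preparation]\label{lem:prepare}
From $Z$ one can compute in polynomial time a classical two-heap position and a sequence of moves leading from it to exactly $\Gamma(\varepsilon)$. Each move has width between two and eight and is legal in every flavor.
\end{lemma}
\begin{proof}
By the definition of $\Gamma$, a set $A$ lies in $\Gamma(\varepsilon)$ if and only if there are $t\le h+1$ and $u=(x_1,\dots,x_{t-1})\in L_{t-1}$ with
\[
A\setminus V_t\subseteq\bigcup_{i<t}\code_i(x_i)\qquad\text{and}\qquad A\cap V_t\in T_t(\ell(u)).
\]
Given $u$, this can be checked in polynomial time. Indeed, $A$ contains a level-$t$ code exactly when it meets every code pair of that level. It contains a level-$t$ signature other than $\sig_t(x)$ exactly when it meets every signature pair of that level and includes one of their pebbles outside $\sig_t(x)$.

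The Cook--Levin construction therefore gives a 3-CNF, with a variable $\xi_v$ for each $v\in V_1$ and some auxiliary variables, such that the sets $\{v:\xi_v=1\}$ arising from its satisfying assignments are exactly the members of $\Gamma(\varepsilon)$. Add one new positive literal $z$ to every clause, and then add the clauses $(\neg z\vee\neg\xi_v)$ for $v\in V_1$. Call the result $\Psi$, and discard auxiliary variables that do not occur in it. Its clauses have between two and four literals. It describes the same family, because $z=1$ contributes only the empty set.

Moreover, \emph{every variable takes both values among the satisfying assignments of $\Psi$}. With $z=1$, all $\xi_v$ are zero and the auxiliary variables are arbitrary. With $z=0$, we can have $\xi_v=1$, since $\{v\}\in T_1(0^m)$.

For each occurrence of a literal in $\Psi$, create two new pebbles, marked \emph{true} and \emph{false}. Put those belonging to $\xi_v$ in the heap of $v$, and all others in $H_0$. The classical start consists of these pebbles and $V_1$. We play two rounds.

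\medskip\noindent\textbf{Guessing.}
For each variable, play a move with two branches, one for each truth value. At each occurrence of the variable, the branch removes the pebble whose mark disagrees with the resulting value of the literal. The branch $\xi_v=0$ also removes $v$. Each branch is a nonempty subset of one heap, and different variables use disjoint pebbles. So these moves are legal, and they create one realization for each assignment.

\medskip\noindent\textbf{Checking.}
Take the clauses in turn. A clause with $r$ literals has $2r$ pebbles, of which exactly $r$ remain in each realization. Play $r-1$ times the move whose branches are these $2r$ single pebbles. Then play the move whose branches are the $r$ single pebbles marked true. A realization has a surviving descendant if and only if its assignment satisfies the clause. Every such descendant has lost all pebbles of the clause and nothing else.

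We must also check that each branch $\{\pi\}$ is feasible when it is played. Choose a satisfying assignment of $\Psi$ under which $\pi$ remains after the guessing round. One exists because each variable takes both values. Its realization survives all earlier clauses. The earlier moves for the current clause number at most $r-1$, so they can all take pebbles other than $\pi$.

Thus every move is a legal quantum move of width at most eight. The final realizations are the sets $\{v:\xi_v=1\}$ for the satisfying assignments of $\Psi$, which form $\Gamma(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nim}]
Lemmas~\ref{lem:simulate} and~\ref{lem:prepare} reduce \textsc{Quantum} \BAF{} in flavor $D$ at width $w$ to the stated problem in any flavor at the same width. For $w=\infty$, hardness follows from Theorem~\ref{thm:height} and membership from Theorem~\ref{thm:upper}.

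For fixed $w$, the history of a play has polynomial length. Legality of a move can be checked in polynomial space by enumerating the choices of one branch from each earlier move. So the problem is in \PSPACE, as in~\cite[Theorem 7.1]{BFT}. For hardness, take a quantified Boolean formula. After adding gate variables and vacuous quantifiers, it becomes an assignment game on a formula~\eqref{eq:phi} that uses at most one variable from each $X_i$. Every assignment turn can then be made by a classical move. So the proof of Lemma~\ref{lem:test3} applies at every width, and the same reduction gives \PSPACE-hardness.
\end{proof}

\section{A Complexity Barrier at Unbounded Width}\label{sec:upper}

We now show that no ruleset of the same height is harder than the games constructed above.

\begin{theorem}[Upper Bounds]\label{thm:upper}
Consider the quantum lift at unbounded width of any ruleset, impartial or partizan, at a position given by listed initial realizations and listed moves.
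\begin{enumerate}
\item If the ruleset is polynomially short, deciding the winner is in \AEXP.
\item If its height is at most a fixed $h\ge3$, deciding the winner is in \SE{h-2} in every flavor, and in \SE{h-3} in flavors $B$, $C'$, and $D$.
\end{enumerate}
\end{theorem}

Let $N=2^{\poly(n)}$ bound the number of classical positions and moves. Superpositions and quantum moves can be written out as sets. In time $N^{O(1)}$ we can test a move for legality and compute its result. The height of a superposition is the largest height of its realizations, and every move lowers it. The task is to evaluate the last two or three turns without alternation.

\begin{lemma}[The Last Two Turns]\label{lem:two}
In every flavor, a superposition of height at most two has the same outcome at all widths $w\ge2$. This outcome can be computed in time $N^{O(1)}$.
\end{lemma}
\begin{proof}
A legal move $S$ at $\BB$ wins if and only if the opponent is stuck at $\BB S$. Independently of $w$, this happens:
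\begin{itemize}
\item in flavors $B$, $C'$, and $D$, exactly when $M(\BB S)=\emptyset$;
\item in flavor $A$, exactly when $|M(\BB S)|\le1$;
\item in flavor $C$, exactly when $|M(\BB S)|\le1$ and some realization of $\BB S$ is terminal.
\end{itemize}
If a winning move has more than two branches, keep any two of them, in flavor $C$ including one that produces a terminal realization. The smaller move is legal and still wins. So it suffices to try the $O(N^2)$ moves of width at most two.
\end{proof}

\begin{lemma}[The Last Three Turns]\label{lem:lastthree}
In flavors $B$, $C'$, and $D$, at unbounded width, the outcome of a superposition $\BB$ of height at most three can be computed in time $N^{O(1)}$.
\end{lemma}
\begin{proof}
For $S\subseteq M(\BB)$, call a classical reply $\tau$ \emph{fatal for $S$} if
\[
\tau\in M(\BB S)\qquad\text{and}\qquad M(\BB S\{\tau\})=\emptyset.
\]
In these flavors a player is stuck only if no move is feasible. So a legal reply to $S$ wins if and only if all its branches are fatal. Consequently, a legal move $S$ wins if and only if it has no fatal reply, or it has exactly one and that reply is illegal as a classical move.

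For each $\tau_0$ that is a classical move or the symbol ``none'', compute a set $S^*$ as follows. Start with $S^*=M(\BB)$. While some $\tau\ne\tau_0$ is fatal for $S^*$, delete from $S^*$ every $\sigma$ with $\tau\in M(\BB\{\sigma\})$. Each iteration deletes at least one element, so this takes time $N^{O(1)}$.

Suppose that $S$ has no fatal reply other than possibly $\tau_0$. Then $S\subseteq S^*$ throughout. Indeed, suppose that $S\subseteq S^*$ and a reply $\tau$ is about to delete some $\sigma\in S$. Then $\tau\in M(\BB S)$ and $M(\BB S\{\tau\})\subseteq M(\BB S^*\{\tau\})=\emptyset$. So $\tau\ne\tau_0$ is fatal for $S$, a contradiction.

Now let $S$ be a winning quantum move. Let $\tau_0$ be its unique fatal reply, or ``none'' if it has none. The final set $S^*$ contains $S$, so it is a legal quantum move. It has no fatal reply other than possibly $\tau_0$. If $\tau_0$ is a move, then it is feasible but illegal as a classical move at $\BB S$. In flavor $B$, the reason is another feasible move. In flavor $C'$, it is a nonterminal realization in which $\tau_0$ is infeasible. In flavor $D$, this case cannot occur. Either reason persists in $\BB S^*\supseteq\BB S$, so $S^*$ wins.

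It therefore suffices to test the classical moves and the at most $N+1$ sets $S^*$. We evaluate each legal candidate by Lemma~\ref{lem:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Compute the input superposition explicitly, in time $N^{O(1)}$. An alternating machine guesses the first player's moves existentially and the second player's moves universally. A player whose guess is illegal loses. Each turn costs one quantifier block and time $N^{O(1)}$, which proves part 1.

For part 2, stop guessing after $h-2$ turns and apply Lemma~\ref{lem:two}. In flavors $B$, $C'$, and $D$, stop after $h-3$ turns and apply Lemma~\ref{lem:lastthree}.
\end{proof}

\section{Extensions and Open Questions}

For short games, polynomial width and unbounded width lead to the ceilings \PSPACE{} and \AEXP, and two heaps of labeled pebbles attain both. Our hard \textsc{Nim} positions are reached by legal play, but we do not claim that this play is optimal. The following question therefore remains.

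\begin{openquestion}[Simpler Starts]
What is the complexity of \textsc{Quantum} \LN{} at unbounded width from a classical start, or from an explicitly listed superposition?
\end{openquestion}

The preparation in Lemma~\ref{lem:prepare} encodes a general satisfiability problem. If every listed move has width two, choosing pairwise disjoint branches is only an instance of 2-SAT, so a different construction would be needed.

\begin{openquestion}[Narrower Histories]
Does two-heap \textsc{Quantum} \LN{} remain \AEXP-complete at unbounded width when all listed moves have width two?
\end{openquestion}

\end{document}
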